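# Sharp limits to the $L_p$-consistency of Gaussian kernel quantile regression on a cube

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kernel-based quantile regression is known to recover the conditional quantile function in probability and in $L_1$. We ask whether it does so in $L_p$, $p>1$, whenever the response has a finite $p$th moment. We treat the unclipped estimator with a Gaussian kernel of fixed width and deterministic regularization parameters satisfying $\lambda_n\to0$ and $\lambda_n^2n\to\infty$. For uniform inputs on an interval, the answer is yes exactly when $p<2$. For uniform inputs on a cube of dimension at least two, it is no for every $p>1$. In the negative cases the error diverges along a subsequence for a Baire-generic continuous quantile function, even with bounded responses or normal errors. On the interval we also determine the range of $p$ for all input densities of Beta type.

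KEY WORDS: Besicovitch set; consistency; Gaussian kernel; lower bound; mean convergence; quantile regression

## 1. INTRODUCTION

Let $D_n$ consist of $n$ independent observations from a distribution $P$ on $\mathcal X\times\mathbb R$, where $\mathcal X=[-1,1]^m$. Fix $\tau\in(0,1)$. We always assume that $\mathbb E_P|Y|<\infty$ and that the conditional $\tau$-quantile $f^*_{\tau,P}(x)$ is almost surely unique. The marginal distribution on $\mathcal X$ is denoted by $\mu$, its Lebesgue density by $w$, and the norm of $L_p(\mu)$ by $\|\cdot\|_p$.

Let $L_\tau(r)=\max\{\tau r,(\tau-1)r\}$ be the pinball loss, and let $H$ be the reproducing kernel Hilbert space of the kernel $\exp(-\gamma^{-2}\|x-x'\|^2)$ on $\mathcal X$, with $\gamma>0$ fixed. Put

$$f_{P,\lambda}:=\arg\min_{f\in H}\ \mathbb E_PL_\tau(Y-f(X))+\lambda\|f\|_H^2 .$$

Kernel-based quantile regression (KBQR) [1, 2] is the estimator $f_{D_n,\lambda_n}$ obtained by inserting the empirical distribution. Throughout, $(\lambda_n)$ is an arbitrary deterministic sequence of positive numbers with

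$$\lambda_n\to0,\qquad \lambda_n^2n\to\infty. \tag{1}$$

Christmann and Steinwart [3] proved that under (1) the estimator converges to $f^*_{\tau,P}$ in $\mu$-measure. They asked whether a stronger mode of convergence is available, and their simulation, which has uniform inputs and a Gaussian kernel, reports squared and maximal errors.

Hable and Christmann [4] obtained convergence in $L_1$. Köhler [5] proved $L_p$-consistency for losses of growth type $p$, which for the pinball loss again means $p=1$. The rates of Steinwart and Christmann [6] and Eberts and Steinwart [7] concern estimators clipped to a bounded range. The $L_2$ rates of Kalogridis [8] require a source condition, which for the Gaussian kernel forces the target to be analytic. To our knowledge, the following property has not been decided for any $p>1$, even for uniform inputs.

We call KBQR *$L_p$-consistent for $\mu$* if $\|f_{D_n,\lambda_n}-f^*_{\tau,P}\|_p\to0$ in probability for every $P$ with marginal $\mu$ and $\mathbb E_P|Y|^p<\infty$. For the uniform distribution, our theorems and the known case $p=1$ give

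$$\{p\in[1,\infty):\text{KBQR is }L_p\text{-consistent}\}=\begin{cases}[1,2)&\text{if }m=1,\\ \{1\}&\text{if }m\ge2.\end{cases} \tag{2}$$

Thus the $L_1$ theorem can be improved on an interval, although not up to the mean squared error. On a square it is already best possible in the $L_p$ scale.

Section 2 prepares the analysis of $f_{P,\lambda}$, Section 3 states the theorems, and Section 4 gives examples. The proofs are collected in the Appendix.

## 2. INFINITE-SAMPLE KBQR WITH THE GAUSSIAN KERNEL

We take three facts from [3]; see Proposition A2, Lemma A4 and the proofs of Theorems 5 and 6 there. Our subdifferential refers to the residual, which accounts for the sign in (i).

*Proposition 1* ([3])

(i) There is a measurable $h$ with $h(x,y)\in\partial L_\tau(y-f_{P,\lambda}(x))$ and $2\lambda\langle f_{P,\lambda},v\rangle_H=\mathbb E_P\,h(X,Y)v(X)$ for all $v\in H$.

(ii) $\|f_{D_n,\lambda_n}-f_{P,\lambda_n}\|_\infty\to0$ in probability.

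(iii) $\lambda_n\|f_{P,\lambda_n}\|_H^2\to0$, and $f_{P,\lambda_n}\to f^*_{\tau,P}$ in $\mu$-measure.

By (ii), our question is deterministic. The substitution $x_i=\cos t_i$ identifies functions on $\mathcal X$ with functions on $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$ that are even in each variable. Then

$$d\mu=W\,dt,\qquad W(t):=2^{-m}w(x)\prod_i|\sin t_i|,$$

and we use this measure for functions that are not even as well. For $\nu\in\mathbb Z^m$ put

$$E(x):=e^{-\|x\|^2/\gamma^2},\qquad T_\nu:=\prod_i\cos\nu_it_i,\qquad d_\nu:=\prod_i\big((2\gamma^2)^{|\nu_i|}\,|\nu_i|!\big)^{-1/2}.$$

We also write $d_l$ for a single factor, so that $d_{l+1}/d_l=(2\gamma^2(l+1))^{-1/2}$ for $l\ge0$. Let $N=N(n)$ be the largest integer with $d_N\ge\sqrt{\lambda_n}$. It exists for large $n$ and tends to infinity. The next lemma shows that the penalty acts as a sharp cut-off in frequency.

*Lemma 2*

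There is a constant $C=C(\gamma,m)$ such that the following hold.

(i) $\|ET_\nu\|_H\le C/d_\nu$.

(ii) For $f\in H$, the $\nu$th Fourier coefficient of $f/E$ has modulus at most $Cd_\nu\|f\|_H$.

(iii) If $m=1$ and $\lambda_n\|u_n\|_H^2$ is bounded, then $\|u_n/E-Q_n\|_\infty\to0$ for some cosine polynomials $Q_n$ of degree at most $N+1$.

Our counterexamples are location models. A *noise variable* is an integrable random variable $\xi$, independent of $X$, whose only $\tau$-quantile is $0$. This includes $\xi=0$ and suitably shifted uniform or normal variables. For $g\in C(\mathcal X)$, let $P_g$ be the law of $(X,g(X)+\xi)$, where $X\sim\mu$. Its quantile function is $g$, and the excess risk of $f$ is $\int\ell(g-f)\,d\mu$, where

$$\ell(r):=\mathbb E\,[L_\tau(\xi+r)-L_\tau(\xi)].$$

The function $\ell$ is convex and 1-Lipschitz, and $\ell(r)>\ell(0)=0$ for $r\ne0$.

We say that KBQR *diverges generically in $L_p(\mu)$* if for every noise variable there is a dense $G_\delta$ set of $g\in C(\mathcal X)$ such that, under $P_g$,

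$$\|f_{D_n,\lambda_n}-g\|_p\to\infty\quad\text{in probability along a subsequence.}$$

This rules out $L_p$-consistency, already for bounded responses. Both negative results start from the following consequence of Baire's theorem.

*Lemma 3*

Suppose that KBQR does not diverge generically in $L_p(\mu)$. Then there are a noise variable and constants $\varepsilon,M>0$ with the following property. For every sequence of measurable $y_n:\mathcal X\to[-\varepsilon,\varepsilon]$ there are $u_n\in H$ such that $\|u_n\|_p\le M$, the sequence $\lambda_n\|u_n\|_H^2$ is bounded, and

$$\int\ell(y_n-u_n)\,d\mu\le\int\ell(y_n-v_n)\,d\mu+o(1) \tag{3}$$

for all $v_n\in H$ with $\lambda_n\|v_n\|_H^2\to0$.

## 3. MAIN RESULTS

We begin with several input variables.

*Theorem 4*

Let $m\ge2$, and suppose that $c\le w(x)\le C\prod_i(1-x_i^2)^{-1/2}$ for some $c,C>0$. Then KBQR diverges generically in $L_p(\mu)$ for every $1<p<\infty$.

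The reason is geometric. The boundary of the frequency set $\{\nu:d_\nu\ge\sqrt{\lambda_n}\}$ has, asymptotically, every direction $(1,\theta)$ with $0\le\theta<1$ among its normals. A wave packet at a boundary frequency can be fitted only at the price of an error that spreads along the normal. We arrange many disjoint packets so that their errors accumulate on a set of small measure.

This use of a Besicovitch set is borrowed from Fefferman's theorem on the ball multiplier [9], and the explicit set follows Keich [10]. Because KBQR is nonlinear, we need a bound that applies to every near-minimizer of the risk with bounded penalty. We obtain it by factorizing analytic functions into a competitor and a test function. The stability of near-minimizers in a second norm is studied in general by Kislyakov and Kruglyak [11].

For $m=1$ the answer is governed by

$$I_p(w):=\int_{-1}^1w(x)^{1-p}(1-x^2)^{-p/2}\,dx .$$

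This integral is finite exactly when the arcsine law has a $\mu$-density in $L_p(\mu)$. The necessary condition requires no smoothness of $w$.

*Theorem 5*

Let $m=1$ and $1<p<\infty$. Suppose that $w$ satisfies Szegő's condition

$$\int_{-1}^1(1-x^2)^{-1/2}\log w(x)\,dx>-\infty .$$

If $I_p(w)=\infty$, then KBQR diverges generically in $L_p(\mu)$.

For densities of Beta type the converse holds.

*Theorem 6*

Let $m=1$, $1<p<\infty$ and $w(x)=(1-x)^{\alpha-1}(1+x)^{\beta-1}w_0(x)$, where $\alpha,\beta>0$ and $w_0$ is continuous and positive on $[-1,1]$. Then KBQR is $L_p$-consistent for $\mu$ if and only if $I_p(w)<\infty$.

The positive half of Theorem 6 assumes nothing about the conditional distributions beyond the $p$th moment and uniqueness of the quantile.

The exponent $2$ in (2) has a classical precursor. A best $L_1$ polynomial approximation whose error has the minimal number of zeros interpolates at the Chebyshev nodes of the second kind; see Nakatsukasa and Townsend [12]. Interpolation at these nodes converges in unweighted $L_p$ for all continuous functions exactly when $p<2$; see Nevai [13]. Our proofs cannot rely on an interpolation property, since the targets, the noise and the quantile level are arbitrary. For comparison, the upper critical exponent for least squares polynomial approximation is $4$ (Pollard [14]).

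## 4. EXAMPLES

### 4.1. Input distributions

In Theorem 6 put $\kappa=\max\{\alpha,\beta\}$. If $\kappa>1/2$, then KBQR is $L_p$-consistent exactly for

$$1\le p<\frac{2\kappa}{2\kappa-1}.$$

The critical exponent is therefore $2$ for every positive continuous density on $[-1,1]$, and $4/3$ for $w\propto1-x^2$.

For the arcsine law, every finite $p$ is admissible. For a product of two arcsine laws, no $p>1$ is admissible, by Theorem 4.

The smooth density $w\propto\exp(-(1-x^2)^{-1/4})$ satisfies Szegő's condition and has $I_p(w)=\infty$ for all $p>1$. For this density the $L_1$ theorem is best possible already when $m=1$.

### 4.2. Errors at the sample points

The criteria IMSE and mBias of [3] are based on the mean squared error and the maximal error at the observed inputs. Both errors can diverge.

*Corollary 7*

Let $m=1$, let $\mu$ be uniform, and fix a noise variable. For a dense $G_\delta$ set of $g\in C(\mathcal X)$, under $P_g$,

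$$\frac1n\sum_{i=1}^n\big(f_{D_n,\lambda_n}(x_i)-g(x_i)\big)^2\to\infty$$

in probability along a subsequence.

This covers normal errors and $\lambda_n\propto n^{-1/3}$, as used in [3]. It does not conflict with the good behaviour observed there for particular analytic quantile curves. It shows that this behaviour does not extend to all continuous ones.

## 5. CONCLUSION

For uniform inputs on a cube and a Gaussian kernel of fixed width, (2) describes exactly how far the consistency theorem of [3] extends in the $L_p$ scale. The divergence comes from $f_{P,\lambda}$ and not from sampling, so letting $\lambda_n$ decrease more slowly does not remove it.

The exceptional quantile functions may depend on $(\lambda_n)$. We make no claim about data-dependent parameters or shrinking widths. If a bound on $f^*_{\tau,P}$ is known, clipping at that bound restores convergence in every $L_p$ with $p<\infty$. We have not determined the exact range of $p$ for irregular densities on an interval.

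## APPENDIX

The letters $c$ and $C$ denote positive constants that may change from line to line, and $p'$ is the exponent conjugate to $p$. On $\mathbb T$ we use the following standard facts [15].

- Every positive function with integrable logarithm is the modulus of an outer function. We normalize it to be positive at the origin.
- The Smirnov class $\mathcal N^+$ is an algebra containing the Hardy space $H^1$, all outer functions and their reciprocals. Moreover, $\mathcal N^+\cap L_1(dt)=H^1$.
- The polynomial multiples of an outer function in $H^1$ are dense in $H^1$ (Beurling's theorem).

*Proof of Lemma 2*

By taking tensor products we may assume $m=1$. The functions $d_l(2x)^lE$, $l\ge0$, form an orthonormal basis of $H$ [16]. The coefficient of $(2x)^{l-2i}$ in the Chebyshev polynomial $T_l$ has modulus at most $\binom{l-i}{i}$. Since $((l-i)!)^2\le l!\,(l-2i)!$,

$$d_l^2\|ET_l\|_H^2\le\sum_{i\le l/2}\binom{l-i}{i}^2\frac{d_l^2}{d_{l-2i}^2}\le\sum_{i\ge0}\frac{(2\gamma^2)^{-2i}}{(i!)^2}.$$

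This is (i). The $l$th Fourier coefficient of $(2\cos t)^{l+2i}$ is $\binom{l+2i}{i}$, and $(l+2i)!\,l!\le4^i((l+i)!)^2$. Hence the functional in (ii) has squared norm

$$\sum_{i\ge0}\binom{l+2i}{i}^2d_{l+2i}^2\le d_l^2\sum_{i\ge0}\frac{\gamma^{-4i}}{(i!)^2}.$$

Finally, (iii) follows from (ii), because $\|u_n\|_H\le C/d_{N+1}$ and $\sum_{l\ge N+2}d_l=o(d_{N+1})$. □

*Proof of Lemma 3*

Strong convexity gives $\lambda\|f_{P_g,\lambda}-f_{P_{g'},\lambda}\|_H^2\le\|g-g'\|_\infty$. So the sets $\{g:\sup_n\|f_{P_g,\lambda_n}\|_p\le l\}$, $l\in\mathbb N$, are closed. If they all had empty interior for every noise variable, Baire's theorem and Proposition 1(ii) would give generic divergence. Thus one of them contains a closed ball of some radius $\varepsilon$. Its centre $f_0$ can be taken in $H$, which is dense in $C(\mathcal X)$.

Choose continuous $\tilde y_n$ with $|\tilde y_n|\le\varepsilon$ and $\|\tilde y_n-y_n\|_1\to0$. Put $g_n=f_0+\tilde y_n$ and $u_n=f_{P_{g_n},\lambda_n}-f_0$. Then $\|u_n\|_p\le l+\|f_0\|_p=:M$. Comparing the minimizer with $f_0$ bounds $\lambda_n\|u_n\|_H^2$, and comparing it with $f_0+v_n$ gives (3). □

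The next lemma supplies the competitor and the test function for Theorem 4.

*Lemma A1*

Let $q\ge2$ and $0<\delta<1$. There is a finite family consisting of distinct numbers $\theta_j\in[0,1)$, disjoint sets $I_j\subset(0,\pi)^2$ of total area $1$, measurable complex functions $\sigma_j$ with $|\sigma_j|=\mathbf 1_{I_j}$, and trigonometric polynomials $A_j,B_j$ on $\mathbb T^2$, with the following properties. The frequencies of $A_j$ satisfy $\nu_1+\theta_j\nu_2\le-1$, those of $B_j$ satisfy $\nu_1+\theta_j\nu_2\ge6$, and, with an absolute constant $C$,

$$\int\Big(\sum_j|A_j-\sigma_j|^2\Big)^{1/2}dt\le C\delta,\qquad\int\Big(\sum_j|B_j|^2\Big)^{q/2}dt\le C,\qquad\sum_j\int_{I_j\cup(-I_j)}|B_j-\sigma_j|\,dt\le C\delta. \tag{A1}$$

*Proof*

*Step 1: a profile.* The space $e^{7ix}H^1(\mathbb R)$ is dense in $L_1(\mathbb R\setminus[0,1])$. Indeed, if a bounded $\psi$ vanishes on $[0,1]$ and annihilates this space, then $e^{7ix}\psi\in H^\infty$ vanishes on an interval, so $\psi=0$. Hence there is $\phi\in L_1(\mathbb R)$ with Fourier transform supported in $[7,\infty)$ and

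$$\int_{\mathbb R\setminus[0,1]}|\phi-\mathbf 1_{[2,3]}|<\delta^4 .$$

Put $\eta=\delta/(40+\int|\phi|)$ and choose an integer $s\ge3\eta^{-q}$.

*Step 2: strips.* For $j\in\{0,1\}^s$ let

$$l_j(x)=\sum_{i=1}^sj_i2^{-i}(x-i/s),\qquad\Sigma_j=\{t\in\mathbb R^2:0<t_2-l_j(t_1)<2^{-s}\}.$$

Let $\theta_j$ be the slope of $l_j$, and $I_j=\Sigma_j\cap\{2\le t_1\le3\}$. If $j$ and $j'$ first differ at position $r$ and $x\ge2$, then $|l_j(x)-l_{j'}(x)|\ge(x-r/s)2^{-s}\ge2^{-s}$. So the $I_j$ are disjoint. They lie in $[2,3]\times(0,3)$ and have total area $1$.

Let $U$ be the image in $\mathbb T^2$ of $\bigcup_j\Sigma_j\cap\{0\le t_1\le1\}$. For $(r-1)/s\le x\le r/s$, the terms of $l_j(x)$ with $i\ge r$ sum to a number in $[-2^{2-r}/s,0]$, while the earlier terms give at most $2^{r-1}$ different sums. The section of $U$ at $x$ therefore has length at most $2/s+2^{r-1-s}$. It follows that $|U|\le3/s\le\eta^q$. Note that $U$, $\bigcup_j I_j$ and $\bigcup_j(-I_j)$ are disjoint in $\mathbb T^2$.

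Periodize $\phi(t_1)\mathbf 1_{\Sigma_j}(t)$. The $\nu$th Fourier coefficient of the result contains the factor $\hat\phi(\nu_1+\theta_j\nu_2)$, so it vanishes unless $\nu_1+\theta_j\nu_2\ge7$. Let $F_j$ be a Fejér mean of this periodization, of sufficiently high order. With $\Delta=\sum_j|F_j-\mathbf 1_{I_j}|$ we then have

$$\int_{\mathbb T^2\setminus U}\Delta<\delta^4,\qquad\sum_j\int|F_j|\le\int|\phi| .$$

*Step 3: moduli.* Put $S_j=|F_j|+2^{-s}\delta^2$, $S=\sum_jS_j$ and $\Delta_1=\Delta+\delta^2$. Define $a_j=(S_jS)^{1/2}$ off $U$ and $a_j=\eta(S_jS)^{1/2}$ on $U$. Then $\sum_j|F_j/a_j|^2$ is at most $1$ off $U$ and at most $\eta^{-2}$ on $U$. In addition:

- On $U$ we have $(\sum_ja_j^2)^{1/2}=\eta S$, whose integral is at most $\delta$.
- On $I_j$, both $S_j$ and $S$ are within $\Delta_1$ of $1$. Hence $|a_j-1|\le\Delta_1$ and $\sum_{i\ne j}a_i^2\le\Delta_1(1+\Delta_1)$. Since $|F_j|\le a_j$, also $|F_j/a_j-1|\le|1-a_j|+|F_j-1|\le2\Delta_1$.
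- At all other points, $(\sum_ja_j^2)^{1/2}=\Delta_1$ and $\sum_j|F_j/a_j|^2\le\Delta/\delta^2$.

By the Cauchy–Schwarz inequality, (A1) therefore holds with $(a_j,F_j/a_j,\mathbf 1_{I_j})$ in place of $(A_j,B_j,\sigma_j)$.

*Step 4: phases.* Each $\log a_j$ is bounded. By bounded convergence we may replace it by a Fejér mean, at the cost of doubling $C$. Being now a real trigonometric polynomial, it equals $\operatorname{Re}G_j$ for a trigonometric polynomial $G_j$ with frequencies in $\{\nu_1+\theta_j\nu_2\ge0\}$. Set

$$A_j=e^{-it_1}\,\overline{e^{G_j}},\qquad B_j=e^{-it_1}F_je^{-G_j},\qquad\sigma_j=\mathbf 1_{I_j}A_j/a_j .$$

This triple is $(a_j,F_j/a_j,\mathbf 1_{I_j})$ multiplied by the unimodular function $A_j/a_j$, so (A1) holds. Finally, replace the exponentials $e^{\pm G_j}$ in $A_j$ and $B_j$ by Taylor polynomials of high order. The frequencies are then as required. □

*Proof of Theorem 4*

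Suppose the assertion fails, and take $\ell$, $\varepsilon$, $M$ from Lemma 3. Fix an even integer $q$ with $q'<p$ and apply Lemma A1. Its functions are regarded as functions on $\mathbb T^m$ that depend only on $t_1,t_2$. The constants $c,C$ below do not depend on $\delta$, and limits in $n$ are taken with $\delta$ fixed.

*Step 1: frequencies.* Let $N_j''=\lceil N^{\theta_j}\log N\rceil$, let $N_j'$ be the largest integer with $d_{N_j'}d_{N_j''}\ge\sqrt{\lambda_n}$, and put $\mathbf N_j=(N_j',N_j'',0,\dots,0)$. Since $\log(1/d_l)\sim\frac12l\log l$ and $N_j''=o(N)$, we have $N_j'\sim N$. Thus $1\le d_{\mathbf N_j}/\sqrt{\lambda_n}\le N^{1/2+o(1)}$. For fixed $\nu$ we also have $d_{\mathbf N_j+\nu}=d_{\mathbf N_j}N^{-(\nu_1+\theta_j\nu_2)/2+o(1)}$. Consequently

$$\frac{d_{\mathbf N_j+\nu}}{\sqrt{\lambda_n}}\to\begin{cases}\infty&\text{if }\nu_1+\theta_j\nu_2\le-1,\\0&\text{if }\nu_1+\theta_j\nu_2\ge2.\end{cases} \tag{A2}$$

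Write $e_j(t)=e^{i\mathbf N_j\cdot t}$. The $N_j''$ have different orders of growth, so every fixed nontrivial integer combination of the $\mathbf N_j$ tends to infinity. For bounded functions $Z_j$ and $Z=(\sum_j|Z_j|^2)^{1/2}$, the Riemann–Lebesgue lemma gives

$$\limsup_n\int\Big|\sum_jZ_je_j\Big|\,dt\le\int Z\,dt,\qquad\limsup_n\int\Big|\sum_jZ_je_j\Big|^qdt\le(q/2)!\int Z^q\,dt. \tag{A3}$$

For the second inequality, expand the power. For the first, use $2|b|\le Z+|b|^2/Z$ on $\{Z>0\}$ and expand the square.

*Step 2: the target is fitted well.* Let $\mathcal S$ denote summation over the four reflections $(\pm t_1,\pm t_2)$, and put

$$y_n=\varepsilon E\,\mathcal S\operatorname{Re}\sum_j\sigma_je_j,\qquad v_n=\varepsilon E\,\mathcal S\operatorname{Re}\sum_jA_je_j .$$

These are functions on $\mathcal X$. The reflected sets $I_j$ are disjoint, so $|y_n|\le\varepsilon$. The function $v_n$ is a finite combination, with fixed coefficients, of functions $ET_{\mathbf N_j+\nu}$ with $\nu_1+\theta_j\nu_2\le-1$. By Lemma 2(i) and (A2), $\lambda_n\|v_n\|_H^2\to0$. Since $W$ is bounded, (A1) and (A3) give $\limsup_n\|y_n-v_n\|_1\le C\delta$.

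Let $u_n$ be given by Lemma 3. Then $\limsup_n\int\ell(y_n-u_n)\,d\mu\le C\delta$. By convexity, for each $\eta>0$ there is $C_\eta$ with $|r|\le\eta+C_\eta\ell(r)$ for all $r$. Hence $\limsup_n\|y_n-u_n\|_1$ tends to $0$ with $\delta$. Since $\|y_n-u_n\|_p\le M+\varepsilon$, Hölder's inequality yields

$$\lim_{\delta\to0}\ \limsup_n\|y_n-u_n\|_{q'}=0. \tag{A4}$$

*Step 3: a test function.* Put $\varpi=\prod_i\sin^2t_i$, so that $\varpi\le CW$. Let

$$b_n=\sum_jB_je_j,\qquad\Pi_n=\int\varpi\,\overline{b_n}\,\frac{y_n-u_n}{E}\,dt .$$

By (A1), (A3), (A4) and Hölder's inequality, $\limsup_n|\Pi_n|\to0$ as $\delta\to0$.

We now compute the limit of $\Pi_n$ directly. The frequencies of $\varpi B_j$ satisfy $\nu_1+\theta_j\nu_2\ge2$. By Lemma 2(ii) and (A2), the contribution of $u_n$ tends to $0$. In the contribution of $y_n$, only the terms carrying a factor $e_j$ survive the Riemann–Lebesgue lemma. Therefore

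$$\lim_n\Pi_n=\frac\varepsilon2\sum_j\int\varpi\,\overline{B_j(t)}\,\big(\sigma_j(t)+\overline{\sigma_j(-t)}\big)\,dt=\frac\varepsilon2\int\varpi\sum_j\mathbf 1_{I_j}\,dt+O(\delta),$$

by the last bound in (A1). The remaining integral is at least some $c>0$ independent of $\delta$, because $\bigcup_jI_j$ has area $1$ and $\varpi>0$ almost everywhere. For small $\delta$ this is a contradiction. □

*Proof of Theorem 5*

The assumptions mean that $\log W\in L_1(dt)$ and $\int W^{1-p}dt=\infty$. After reflecting $x$ if necessary, the latter integral diverges over $|t|\le\pi/2$. Suppose the assertion fails, and take $\ell$, $\varepsilon$, $M$ from Lemma 3. Write $z=e^{it}$, and let $O$ be the outer function with modulus $W$.

We construct a small oscillating target whose best fit has an amplitude outside $L_p(\mu)$. The passage to the limit is an instance of two-scale convergence [17], which we carry out directly.

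*Step 1: averaging the loss over a period.* Let $\mathbb A$ denote the average over $s\in\mathbb T$, and let $\psi$ be the right derivative of $\ell$. The function $(b,\rho)\mapsto\mathbb A\,\ell(b+\rho\cos s)$ is convex. It is differentiable for $\rho>0$, since $b+\rho\cos s$ meets the kinks of $\ell$ only for countably many $s$. Let $b_\rho$ be its smallest minimizer in $b$, which is a Borel function of $\rho$. Then

$$\mathbb A\,\psi(b_\rho+\rho\cos s)=0 .$$

As $r\psi(r)>0$ for $r\ne0$, this forces $|b_\rho|<\rho$. Put

$$\Psi(\rho)=2\,\mathbb A\,[\psi(b_\rho+\rho\cos s)\cos s].$$

The minimal value over $b$ is a convex function of $\rho$ that vanishes only at $0$. At each $\rho>0$ it is touched from above by a differentiable function with slope $\Psi(\rho)/2$, so it is itself differentiable with that slope. Hence $\Psi$ is continuous and nondecreasing, and $0<\Psi\le2$. In particular, $\rho\mapsto\rho\Psi(\rho)$ is an increasing bijection of $(0,\infty)$. Put $\varepsilon_1=\frac\varepsilon2\Psi(\frac\varepsilon2)$.

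*Step 2: an analytic function.* By Fubini's theorem there is $t_0\in(\pi/2,\pi)$ with $\int_{t_0}^\pi|\log W|\,(t-t_0)^{-1/2}dt<\infty$. Let $\varphi$ map the unit disc conformally onto the upper half-disc, sending $e^{-it_0},1,e^{it_0}$ to $-1,0,1$. By uniqueness $\varphi(\bar z)=-\overline{\varphi(z)}$, so $\varphi(0)=i\vartheta$ for some $\vartheta\in(0,1)$.

The arc $I=\{t_0<|t|\le\pi\}$ is mapped onto the upper semicircle, and $|\varphi'|\le C(|t|-t_0)^{-1/2}$ on $I$. Hence there is an outer function $\Omega$ whose modulus is $\min\{1,W\circ\varphi^{-1}\}$ on the upper semicircle and is symmetric about the real axis. It is positive on $(-1,1)$ and satisfies $\Omega(-\bar\zeta)=\overline{\Omega(\zeta)}$. Put

$$F=-\tfrac18\varepsilon_1(\varphi^2+\vartheta^2)^3\,\Omega\circ\varphi .$$

Then $F\in z^3H^\infty$ and $F(\bar z)=\overline{F(z)}$. On the circle we have $|F|\le\varepsilon_1W$ on $I$, $F<0$ for $|t|<t_0$, and $|F|\ge c$ for $|t|\le\pi/2$.

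*Step 3: the target.* Define an even function $\rho(t)$ by $\rho\Psi(\rho)W=|F|$. Then

$$\frac{|F|}{2W}\le\rho\le1+\frac{|F|}{\Psi(1)W}.$$

Thus $\log\rho\in L_1(dt)$ and $\rho\in L_1(\mu)\setminus L_p(\mu)$. Also $\rho\le\varepsilon/2$ on $I$. Let $G$ be outer with modulus $\rho/E$, and put

$$A=E\,\overline{zG},\qquad R=AF/|F|,\qquad B=\Psi(\rho)R/\rho .$$

Then $|A|=|R|=\rho$ and $\bar ABW=F$, whence $EBW=F/(zG)\in z^2\mathcal N^+$. On $\mathbb T^2$ define

$$r^\circ(t,s)=b_\rho+\operatorname{Re}(Re^{is}),\qquad v^\circ(t,s)=-b_\rho+\operatorname{Re}(Ae^{is}),\qquad y=r^\circ+v^\circ .$$

Since $R=-A$ off $I$, we have $|y|\le\varepsilon$ almost everywhere. All three functions are invariant under $(t,s)\mapsto(-t,-s)$, so $y_n(t)=y(t,Nt)$ is even. Let $u_n$ be given by Lemma 3. By Step 1,

$$\mathbb A\big[\psi(r^\circ)\big(a_0+\operatorname{Re}(ae^{is})\big)\big]=\tfrac12\operatorname{Re}(\bar aB)\qquad(a_0\in\mathbb R,\ a\in\mathbb C). \tag{A5}$$

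*Step 4: an upper bound for the risk.* Write $\langle\chi\rangle=\int\mathbb A\chi\,d\mu$. If $\chi(t,s)$ is measurable in $t$ and continuous in $s$, with $\sup_s|\chi|\in L_1(\mu)$, then

$$\int\chi(t,Nt)\,d\mu\to\langle\chi\rangle. \tag{A6}$$

This follows from the Riemann–Lebesgue lemma after taking Fejér means in $s$.

Since $GO\in H^1$, Beurling's theorem shows that $G$ is an $L_1(\mu)$-limit of polynomials in $z$. By symmetry they can be given real coefficients. Also, $b_\rho/E$ is an $L_1(\mu)$-limit of cosine polynomials. Inserting fixed approximants in $v^\circ(t,Nt)$ produces functions $v_n$ that are as close to $v^\circ(t,Nt)$ in $L_1(\mu)$ as we wish, uniformly in $n$.

Each $v_n$ is a fixed element of $H$ plus a fixed finite combination of $ET_{N-1},ET_{N-2},\dots$. So $\lambda_n\|v_n\|_H^2\to0$ by Lemma 2(i). Now (3) and (A6) give

$$\limsup_n\int\ell(y_n-u_n)\,d\mu\le\langle\ell(r^\circ)\rangle. \tag{A7}$$

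*Step 5: weak limits.* Along a subsequence, $u_n\to a_0$ and $2z^Nu_n\to\bar a$ weakly in $L_p(\mu)$. Take $Q_n$ from Lemma 2(iii). Since $z^{N+1}Q_nO\in H^1$, we obtain $z\bar aO/E\in H^1$.

For $l\ge2$, all frequencies of $z^{lN}Q_nO$ are at least $N-1$. Therefore every weak limit point of $z^{lN}u_n$ is $0$. Put $u(t,s)=a_0+\operatorname{Re}(ae^{is})$. Taking Fejér means in $s$ again, we conclude that

$$\int u_n(t)\chi(t,Nt)\,d\mu\to\langle u\chi\rangle \tag{A8}$$

for every bounded $\chi$ that is measurable in $t$ and continuous in $s$.

Let $r=y-u$, and let $\tilde\ell$ be a mollification of $\ell$. By convexity,

$$\tilde\ell(y_n-u_n)\ge\tilde\ell(r)+\tilde\ell'(r)(u-u_n),$$

where $r$ and $u$ are evaluated at $(t,Nt)$. Apply (A6) and (A8), and let $\tilde\ell\to\ell$ uniformly. Together with (A7), this gives $\langle\ell(r)\rangle\le\langle\ell(r^\circ)\rangle$.

*Step 6: identification of the limit.* The function $Z=\overline{(A-a)}\,BW$ is integrable. It is the product of $\overline{(A-a)}/E\in z^{-1}\mathcal N^+$ and $EBW\in z^2\mathcal N^+$, so $Z\in zH^1$. Since $r-r^\circ=v^\circ-u$, (A5) yields

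$$\langle\psi(r^\circ)(r-r^\circ)\rangle=\tfrac12\operatorname{Re}\int Z\,dt=0 .$$

The nonnegative function $\ell(r)-\ell(r^\circ)-\psi(r^\circ)(r-r^\circ)$ therefore vanishes almost everywhere. Thus $\ell$ is affine between $r$ and $r^\circ$. As $0$ is its strict minimizer, $rr^\circ\ge0$.

For almost every $t$, the function $r^\circ(t,\cdot)$ changes sign at two distinct points, and $r(t,\cdot)$ must vanish at both. Both functions are trigonometric polynomials of degree at most one, so $r(t,\cdot)$ is a real multiple of $r^\circ(t,\cdot)$. Comparing first harmonics shows that $A-a$ is a real multiple of $R$. Hence $Z$ is real.

A real function in $zH^1$ is zero, so $a=A$. But $a\in L_p(\mu)$ and $|A|=\rho\notin L_p(\mu)$, a contradiction. □

The positive result rests on an inequality for polynomials. Put

$$J(t)=|\sin(t/2)|^{2\alpha-1}|\cos(t/2)|^{2\beta-1},$$

and let $\|\cdot\|$ be the norm of $L_p(J\,dt)$. In the next proposition $N$ is an arbitrary integer.

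*Proposition A2*

Let $1<p<\infty$ and $\int J^{1-p}dt<\infty$. Let $V$ be even, positive and continuous on $\mathbb T$, and let $K>0$. There is $C$ such that, for all sufficiently large $N$,

$$\|Q\|\le C\,\|VL_\tau(Q)-hQ\|$$

for every real cosine polynomial $Q$ of degree less than $N$ and every even measurable $h:\mathbb T\to[-K,K]$ with $\widehat{hJ}(\nu)=0$ for $|\nu|\le N$.

*Proof*

Replacing $V$ by its centred moving average of length $1/N$ changes the right-hand side by $o(1)\|Q\|$. So we may assume that $V$ is Lipschitz with $\|V'\|_\infty=o(N)$. We may also assume $Q\not\equiv0$. Put

$$\Lambda=VL_\tau(Q),\qquad h_0=VL_\tau'(Q)-h,\qquad g=\Lambda-hQ=h_0Q,\qquad\omega=\Lambda'-hQ'=V'L_\tau(Q)+h_0Q' .$$

For a distribution $f$ on $\mathbb T$ and $\operatorname{Im}\zeta>0$, let

$$\mathcal Cf(\zeta)=\hat f(0)+2\sum_{\nu\ge1}\hat f(\nu)e^{i\nu\zeta}.$$

If $f$ is real, $\operatorname{Re}\mathcal Cf(t+iy)$ is its Poisson integral.

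The exponents of the power weight $J^{1-p}$ lie in $(-1,p-1)$. Hence conjugation and the Poisson means are uniformly bounded on $L_p(J^{1-p}dt)$ [18]. Since the Poisson kernel satisfies $|P_y'|\le P_y/y$, this gives

$$\|J^{-1}\mathcal C(fJ)(\cdot+iy)\|+y\,\|J^{-1}\mathcal C(fJ)'(\cdot+iy)\|\le C\|f\|\qquad(y>0). \tag{A9}$$

Cut $\mathbb T$ at the multiples of $\pi/N$ into cells, and let $S^\sharp$ be the step function equal to $\sup|S|$ on each cell. For trigonometric polynomials $S$ of degree at most $N$,

$$\|S'\|\le CN\|S\|,\qquad\|S^\sharp\|\le C\|S\|,\qquad\|S(\cdot+i/N)\|\le C\|S\|. \tag{A10}$$

The first is Bernstein's inequality for doubling weights [19]. It is also shown in [19] that replacing $J$ by its average over $[t-1/N,t+1/N]$ changes $\|S\|$ by at most a constant factor. The second inequality follows from this and from $\sup|S|^p\le CN\int(|S|^p+|S'/N|^p)\,dt$ on each cell. The third follows from the first by Taylor expansion.

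*Step 1: $\omega$ is small.* We claim that for every $\eta>0$ and all large $N$,

$$\|\omega\|\le N(\eta\|Q\|+C_\eta\|g\|). \tag{A11}$$

Let $Z=\{|Q'|>l^2N|Q|\}$, with $l$ a large integer. Off $Z$ we have $|h_0Q'|\le l^2N|g|$.

Cut every cell into $l$ equal pieces, and let $D$ be the maximum of $|Q'|$ on a piece. Either $D\le2\pi(Q'')^\sharp/(lN)$, or $|Q'|\ge D/2$ on the whole piece. In the second case $Z$ meets the piece in measure at most $4/(l^2N)$, since $|Q|<D/(l^2N)$ on the intersection. Hence

$$|Q'|\mathbf 1_Z\le\frac{2\pi}{lN}(Q'')^\sharp+(Q')^\sharp\mathbf 1_{Z'},$$

where $Z'$ occupies a fraction $O(1/l)$ of each cell. As $J$ is a power weight, the corresponding fraction of the $J$-measure tends to $0$ uniformly as $l\to\infty$. Since $h_0$ is bounded and $\|V'\|_\infty=o(N)$, (A10) gives (A11).

*Step 2: Poisson means control $Q$.* Let $\Gamma=[1/N,\pi-1/N]$ and $\Pi(t)=\operatorname{Re}\mathcal C(\Lambda J)(t+i/N)$. Let $Q^\flat$ be the step function of the $J$-averages of $|Q|$ over the cells. Considering a subinterval of length $\eta/N$ around a maximum of $|Q|$ in a cell, we get

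$$Q^\sharp\le\eta(Q')^\sharp/N+C_\eta Q^\flat .$$

For small $\eta$, (A10) implies $\|Q\|\le C\|Q^\flat\|$. On $\Gamma$ we have $\Pi\ge cJQ^\flat$, and $\Gamma$ carries a fixed fraction of the $J$-measure of each cell in $[0,\pi]$. Therefore

$$\|Q\|\le C\|\mathbf 1_\Gamma\Pi/J\|. \tag{A12}$$

*Step 3: two identities.* Extend $J$ analytically to $0<\operatorname{Re}\zeta<\pi$ and put $\Theta=\mathcal C(hJ)/J$. If $f$ has no frequencies in $[-N,N]$ and $S$ has degree at most $N$, then $\mathcal C(Sf)=S\,\mathcal Cf$ (Bedrosian's identity). Thus

$$QJ\Theta=\mathcal C(\Lambda J)-\mathcal C(gJ). \tag{A13}$$

The function $S_1=\sin t\,J'/J=(2\alpha-1)\cos^2(t/2)-(2\beta-1)\sin^2(t/2)$ is a trigonometric polynomial of degree at most one. Define $\mathcal Df=\sin t\,f'-S_1f$ on distributions. Since $J\sin t$ is absolutely continuous, $\mathcal D(\Lambda J)=\Lambda'J\sin t$. Hence

$$Q\,\mathcal D(hJ)=\mathcal D(hQJ)-hQ'J\sin t=\omega J\sin t-\mathcal D(gJ).$$

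Apply $\mathcal C$. By Bedrosian's identity the left side becomes $QJ\Theta'\sin\zeta$. For odd $f$ we have $\mathcal C(f\sin t)=\sin\zeta\;\mathcal Cf$, as one checks on $f=\sin\nu t$. Both $\omega J$ and $(gJ)'$ are odd, so

$$\Xi:=QJ\Theta'=\mathcal C(\omega J)-\mathcal C(gJ)'+\frac{\mathcal C(S_1gJ)}{\sin\zeta}.$$

Using $|\sin(t+iy)|\ge y$, (A9) and (A11), we obtain for $y\ge1/N$

$$\|\mathbf 1_\Gamma J^{-1}\,\Xi(\cdot+iy)\|\le CN(\eta\|Q\|+C_\eta\|g\|). \tag{A14}$$

*Step 4: decay of $\Theta$.* Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Because of the spectral gap, $\mathcal C(hJ)(\cdot+iy)$ is obtained from $hJ$ by the multiplier $2\chi(\nu/N)e^{-\nu y}$. For $y\ge1/N$ and every $l$, the kernel of this multiplier and $1/N$ times its derivative are bounded by $C_le^{-Ny/3}N(1+N|t|)^{-l}$.

For $t\in\Gamma$ and large $l$, the doubling property gives $\int N(1+N|t-s|)^{-l}J(s)\,ds\le CJ(t)$. For $t\in\Gamma$ and $1/N\le y\le1$, the ratio $|J(t+iy)|/J(t)$ and its reciprocal are at most $C(Ny)^C$, and $|J'/J|(t+iy)\le CN$. It follows that in this range

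$$|\Theta(t+iy)|+|\Theta'(t+iy)|/N\le Ce^{-Ny/4}. \tag{A15}$$

*Step 5: conclusion.* Given $\delta>0$, choose $R>1$ such that the right side of (A15) is at most $\delta/2$ at $y=R/N$. Let $N\ge R$ and $t\in\Gamma$. If $|\Theta(t+i/N)|\le\delta$, then (A13) gives

$$\Pi(t)\le C\delta J(t)|Q(t+i/N)|+|\mathcal C(gJ)(t+i/N)| .$$

Otherwise $\int_{1/N}^{R/N}|\Theta'(t+iy)|\,dy\ge\delta/2$. Since $\Lambda\ge0$, Harnack's inequality and (A13) give

$$\Pi(t)\le R\big(|QJ\Theta|+|\mathcal C(gJ)|\big)(t+iy)\qquad(1/N\le y\le R/N).$$

Multiply by $|\Theta'(t+iy)|$, integrate, and use (A15). This yields

$$\Pi(t)\le C_\delta\int_{1/N}^{R/N}\big(|\Xi|+N|\mathcal C(gJ)|\big)(t+iy)\,dy .$$

Insert the two bounds in (A12), and use Minkowski's inequality with (A9), (A10) and (A14). We obtain

$$\|Q\|\le(C\delta+C_\delta\eta)\|Q\|+C_{\delta,\eta}\|g\| .$$

Choosing first $\delta$ and then $\eta$ small proves the assertion. □

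*Proof of Theorem 6*

Necessity follows from Theorem 5. Assume $I_p(w)<\infty$. Then $W=V_0J$ with $V_0$ even, positive and continuous, and $\int J^{1-p}dt<\infty$.

Let $\mathbb E_P|Y|^p<\infty$ and $f_n=f_{P,\lambda_n}$. Fix $f_0\in H$, and put $u_n=f_0-f_n$ and $\varepsilon=\|f_0-f^*_{\tau,P}\|_p$. We show that $\limsup_n\|u_n\|_p\le C\varepsilon$ with $C$ independent of $f_0$. This suffices, by Proposition 1(ii) and the density of $H$ in $L_p(\mu)$.

*Step 1: the optimality condition.* Let $h_n(x)$ be the conditional expectation of the function in Proposition 1(i). Then $|h_n|\le1$ and

$$\int h_nv\,d\mu=2\lambda_n\langle f_n,v\rangle_H\qquad(v\in H). \tag{A16}$$

Put $g_n=L_\tau(u_n)-h_nu_n$. For $h\in\partial L_\tau(y-f_n(x))$, the function $r\mapsto L_\tau(r)-hr$ is nonnegative and 1-Lipschitz, and it vanishes at $0$ and at $y-f_n(x)$. Hence

$$0\le g_n(x)\le\min\big\{|u_n(x)|,\ \mathbb E\big(|Y-f_0(X)|\;\big|\;X=x\big)\big\}.$$

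Proposition 1(iii) and dominated convergence give $\limsup_n\|g_n\|_p\le\varepsilon$. By (A16) and Proposition 1(iii), $\int h_nu_n\,d\mu\to0$. Therefore $\limsup_n\|u_n\|_1\le C\varepsilon$.

*Step 2: exact orthogonality.* Let $\kappa_1=\max\{1,2\alpha,2\beta\}$, fix an integer $l>2\kappa_1$, and put $N_1=N-l$. Let $\chi_n$ be the orthogonal projection in $L_2(J\,dt)$ of $h_nEV_0$ onto the cosine polynomials of degree at most $N_1$. By Bernstein's inequality, $|\chi_n|\ge\|\chi_n\|_\infty/2$ on an arc of length $1/N$. With (A16) and Lemma 2(i) we get

$$cN^{-\kappa_1}\|\chi_n\|_\infty^2\le\int\chi_n^2J\,dt=\int h_nE\chi_n\,d\mu\le C\frac{d_N}{d_{N_1}}\|\chi_n\|_\infty\le CN^{-l/2}\|\chi_n\|_\infty .$$

So $\|\chi_n\|_\infty\to0$.

*Step 3: lowering the degree.* Let $O$ be outer with modulus $W$. For a cosine polynomial $S$ of degree at most $j$, the mean of $e^{ijt}SO$ equals $\hat S(j)O(0)$. Hence $|\hat S(j)|\le C\|S\|_1$.

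Start from the polynomial of Lemma 2(iii) and remove its top frequency $l+2$ times, applying this bound each time. We obtain cosine polynomials $Q_n$ of degree less than $N_1$ with

$$\limsup_n\|u_n-EQ_n\|_\infty\le C\varepsilon .$$

*Step 4: the polynomial inequality.* Apply Proposition A2 with $N_1$ in place of $N$, with $V=EV_0$, and with $h=h_nEV_0-\chi_n$. We have

$$|VL_\tau(Q_n)-hQ_n|\le V_0\big(g_n+|u_n-EQ_n|\big)+|\chi_nQ_n| .$$

Hence $\|Q_n\|\le C\varepsilon+o(1)+o(1)\|Q_n\|$, and so $\limsup_n\|u_n\|_p\le C\varepsilon$. □

*Proof of Corollary 7*

By Theorem 5 and Proposition 1(ii), for generic $g$ the functions $f_n=f_{P_g,\lambda_n}$ satisfy $\|f_n-g\|_2\to\infty$ along a subsequence. Their risks are bounded, and hence so are their $L_1$ norms. Lemma 2(iii) and Bernstein's inequality give $\|f_n\|_\infty=O(N^2)$, and (1) gives $N=O(\log n)$. By Chebyshev's inequality, the sample mean of $(f_n-g)^2$ differs from $\|f_n-g\|_2^2$ by a quantity that tends to $0$ in probability. Proposition 1(ii) completes the proof. □
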